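# On the maximum weighted irredundant set problem in fork-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz and Severín found two classes, defined by forbidden induced subgraphs, on which the *maximum weighted irredundant set* (MWIS) problem is polynomial. Both consist of fork-free graphs. We prove that, on fork-free graphs excluding the line graph of a fixed forest of paths and subdivided claws, the problem reduces in polynomial time to cobipartite induced subgraphs of the input. This gives infinitely many polynomial classes, one of which already contains both earlier ones. It also gives a dichotomy: on every class of fork-free graphs defined by finitely many forbidden induced subgraphs, the problem is NP-hard even with unit weights, or solvable in quasi-polynomial time, according to an explicit criterion. Unless all problems in NP admit quasi-polynomial algorithms, this criterion fails when the fork is replaced by any graph that is not an induced subgraph of it.

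*2020 Mathematics Subject Classification.* Primary 05C69; Secondary 05C85, 68Q25.

*Key words and phrases.* Irredundant set, fork-free graph, induced matching, complexity dichotomy.

## 1. Introduction

Most parameters of domination theory are hard to compute, so one would like to know which forbidden induced subgraphs make them tractable. This work addresses that question for the weighted upper irredundance number.

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, and write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. For $v\in D\subseteq V$, the elements of $N[v]-N[D-\{v\}]$ are the *private vertices* of $v$ in $D$. The set $D$ is *irredundant* if each of its vertices has a private vertex. We consider the following problem.

**Maximum Weighted Irredundant Set (MWIS) Problem.** For a graph $G$ with positive integer vertex weights $w$, find an irredundant set of largest total weight.

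The optimal value is denoted by $\mathrm{IR}_w(G)$, or by $\mathrm{IR}(G)$ for unit weights.

A graph is *$\mathcal F$-free* if it has no induced subgraph isomorphic to a member of $\mathcal F$. The *claw* is $K_{1,3}$, and the *fork* is the claw with one edge subdivided once. For a bipartite graph $B$ with given parts, let $Q(B)$ be the graph obtained by making both parts cliques. Graphs of this form are *cobipartite*. We use three families:

- $\mathcal S$ consists of the forests whose components are paths or subdivided claws.
- $\mathcal T$ consists of the line graphs of members of $\mathcal S$.
- $\mathcal Q$ consists of the graphs $Q(B)$ such that $B\in\mathcal S$ has all its vertices of degree 3 in the same part.

Computing $\mathrm{IR}$ is NP-hard on line graphs of bipartite graphs [15] and on planar cubic graphs [3]. Recently, Hussain [10] proved it NP-hard on $\mathcal F$-free graphs whenever $\mathcal F$ is finite and disjoint from $\mathcal S$. The family $\mathcal Q$ was identified in [1] as a boundary class for the related upper domination problem.

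On the positive side, Katz and Severín [11] observed that the MWIS problem is tractable for bounded cliquewidth. By a reduction to the *maximum weighted stable set* (MWSS) problem, they also proved [11, Theorem 3.4] that it is polynomial on $\{\text{claw},\text{bull},P_6,\overline{C_6}\}$-free graphs and on $\{\text{co-paw},G_1^7,G_2^7\}$-free graphs. Here the co-paw is $P_3+K_1$, and $G_1^7,G_2^7$ are two particular graphs of order 7.

We extend their theorem to $\{\text{fork},T,Q(P_8+mK_2)\}$-free graphs, for every fixed $T\in\mathcal T$ and $m\ge0$ (Theorem 3.5). The case $T=\text{bull}$, $m=0$ contains both of their classes.

We then classify all finite sets $\mathcal F$ that contain an induced subgraph of the fork (Theorem 4.3). If $\mathcal F$ meets both $\mathcal T$ and $\mathcal Q$, the MWIS problem on $\mathcal F$-free graphs is solvable in quasi-polynomial time. Otherwise it is NP-hard. We do not obtain polynomial time in every tractable case, but the remaining gap concerns cobipartite graphs only.

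Section 2 introduces a more flexible weighted problem and treats cobipartite graphs. Section 3 contains the reduction to that case. In Section 4 we prove the dichotomy and show that its criterion does not extend beyond the fork.

## 2. Basic properties of the MWIS problem

We use the transformation of [11]. A *pair* is an ordered pair $uv$ with $v\in N[u]$, where $u=v$ is allowed. The graph $G'$ has the set $V'$ of pairs as vertex set, and distinct pairs $uv$ and $zr$ are adjacent if $v\in N[z]$ or $r\in N[u]$. Reversing all pairs is an automorphism of $G'$.

For $I\subseteq V'$, let $D(I)$ and $P(I)$ be its sets of first and second entries. Then $I$ is stable exactly when its first entries are distinct and $v$ is a private vertex of $u$ in $D(I)$ for every $uv\in I$. Thus $\mathrm{IR}_w(G)$ is the maximum weight of a stable set of $G'$ when $uv$ has weight $w(u)$ [11, Theorem 3.1]. An equivalent unweighted description, by induced matchings in a bipartite graph, appears in [4].

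Call $\omega:V'\to\mathbb Z_{\ge0}$ *admissible* if it is given together with functions $a:V\to\mathbb Z_{\ge0}$ and $b:V\to\{0,1\}$ such that
$$\omega(uv)=a(u)b(v)\qquad\text{whenever }u\ne v.$$
The values $\omega(vv)$ are unrestricted. Let $\operatorname{opt}(G,\omega)$ be the maximum weight of a stable set of $G'$. We keep the symbol $\omega$ for restrictions to induced subgraphs. Computing $\mathrm{IR}_w(G)$ is a special case of computing $\operatorname{opt}(G,\omega)$.

For a stable set $M$ of $G'$, define $\omega_M$ by changing to zero the weight of every pair $uv$ with $u\in N[P(M)]$ or $v\in N[D(M)]$. These are precisely the members of $M$ and their neighbors. The function $\omega_M$ is admissible, and
$$\omega(M)+\operatorname{opt}(G,\omega_M)=\max\{\omega(I): I\supseteq M\text{ is stable in }G'\}.\tag{2.1}$$
It therefore suffices to compute optimal values, since (2.1) lets us build an optimal set one pair at a time. Running times omit factors polynomial in the bit length of the weights.

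The *distance* between two edges is the least distance between their ends. An *induced matching* is a set of edges at pairwise distance at least 2.

**Lemma 2.1.** *Let $B$ be bipartite with parts $X$ and $Y$.*

(i) *An irredundant set of $Q(B)$ with at least three vertices lies in one part. A subset of $X$ with at least two vertices is irredundant if and only if it is the set of ends in $X$ of an induced matching of $B$.*

(ii) *Give each edge $uv$ of $B$, with $u\in X$, the weight $a(u)b(v)$, where $a,b$ are as above. The maximum weight $\mu$ of an induced matching can be computed in polynomial time from at most one value $\mathrm{IR}_w(H)$, with $H$ an induced subgraph of $Q(B)$.*

*Proof.* A vertex of $X$ and a vertex of $Y$ together dominate $Q(B)$, leaving no private vertex for a third. If $D\subseteq X$ and $|D|\ge2$, all private vertices lie in $Y$. This proves (i).

For (ii), delete the vertices $v\in Y$ with $b(v)=0$. Then delete the vertices $u\in X$ that have $a(u)=0$ or no remaining neighbor in $Y$. If $X$ becomes empty, then $\mu=0$.

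Otherwise, let $H$ be the remaining cobipartite graph and put $c=|Y|+1$. Set $w(u)=c\,a(u)$ on $X$ and $w=1$ on $Y$. The irredundant subsets of $X$, singletons included, are now exactly the sets of ends in $X$ of induced matchings. Subsets of irredundant sets are irredundant, so $c\mu\le\mathrm{IR}_w(H)\le c\mu+|Y|$. Hence $\mu=\lfloor\mathrm{IR}_w(H)/c\rfloor$. □

**Lemma 2.2.** *If two edges of a bipartite graph are at finite distance $\ell\ge2$, they are the first and last edges of an induced path with $\ell+3$ vertices.*

*Proof.* Extend a shortest path between them by their two unused ends. An added vertex has no further neighbor on the path, since this would create a triangle or a shorter path. The two added vertices are nonadjacent because $\ell\ge2$. □

Let $B^*$ be the graph on $E(B)$ in which edges at distance at most 1 are adjacent. Its stable sets are the induced matchings of $B$. Let $S_t$ be the subdivided claw whose three legs have $t$ edges each. The next lemma is a bipartite variant of the known transfer of forbidden paths from $B$ to $B^*$ [12].

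**Lemma 2.3.** *Let $B$ be bipartite. If $B$ is $(P_8+mK_2)$-free, then $B^*$ is $(P_6+mK_1)$-free. If $B$ is $mS_t$-free, where $m\ge1$ and $t\ge2$, then so is $B^*$.*

*Proof.* Nonadjacent vertices of $B^*$ are disjoint edges with no edge between them. It thus suffices to treat each component of the forbidden graph separately, using only the ends of its edges.

Suppose that $e_1,\dots,e_6$ is an induced path of $B^*$. In the subgraph of $B$ induced by their ends, $e_1$ and $e_6$ are at finite distance at least 5. Lemma 2.2 gives an induced $P_8$.

Now take an induced $S_t$ in $B^*$ whose center is the edge $xy$. Let $V_i$ be the set of ends of the other edges on its $i$th leg. The sets $V_1,V_2,V_3$ are disjoint, with no edges between them. In $B[V_i\cup\{x,y\}]$, take a shortest path from an end of the last edge of the leg to $\{x,y\}$, and delete its final vertex.

What remains is an induced path in $V_i-\{x,y\}$ with at least $t$ vertices. Only its last vertex has a neighbor in $\{x,y\}$, and it has exactly one because $B$ is bipartite. We may assume that two of the three paths attach to $x$. The third attaches to $x$ directly or through $y$, so we obtain an induced $S_t$. □

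We use two results on the MWSS problem. It is polynomial on $P_6$-free graphs [8]. For fixed $S\in\mathcal S$, it is solvable in time $n^{O(\log^{19}n)}$ on $S$-free graphs [7, Theorem 1.3].

**Corollary 2.4.** *For fixed $Q\in\mathcal Q$, the MWIS problem on $Q$-free cobipartite graphs is solvable in time $n^{O(\log^{19}n)}$. It is polynomial if $Q=Q(P_8+mK_2)$.*

*Proof.* Write the input as $Q(B)$. By Lemma 2.1(i), it suffices to inspect the sets of at most two vertices and to solve two MWSS problems on $B^*$, one for each part.

For some $t\ge2$, the graph $Q$ is an induced subgraph of $Q(tS_t)$, where all centers are placed in the same part. Then $B$ is $(2t)S_t$-free, since among $2t$ centers at least $t$ lie in one part. Apply Lemma 2.3 and [7].

All bipartitions of $P_8+mK_2$ give isomorphic graphs $Q(P_8+mK_2)$. In the second case, therefore, $B$ is $(P_8+mK_2)$-free and $B^*$ is $(P_6+mK_1)$-free. Enumerate the stable sets of $B^*$ of size at most $m$. For those of size $m$, deleting the closed neighborhood leaves a $P_6$-free graph, to which [8] applies. □

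## 3. A polynomial-time reduction to cobipartite graphs

A *module* is a vertex set $X$ such that every vertex outside $X$ is adjacent to all of $X$ or to none of it. A graph is *prime* if its only nonempty modules are the singletons and the whole vertex set. The *independence number* of a tree decomposition is the largest size of a stable set contained in a bag.

Throughout this section, *the oracle* returns $\mathrm{IR}_w(H)$ for any cobipartite induced subgraph $H$ of the input and any positive integer weights $w$.

The reduction has three steps. The first two adapt the strategy of Lozin and Milanič [14] for stable sets in fork-free graphs. Private vertices create additional cases in both steps.

**Lemma 3.1.** *For fork-free $G$ and admissible $\omega$, computing $\operatorname{opt}(G,\omega)$ reduces in polynomial time to the same task on prime induced subgraphs of $G$, with admissible weights.*

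**Lemma 3.2.** *For a prime fork-free graph $G$, one can construct in polynomial time a family $\mathcal X$ of vertex sets such that:*

(i) *for $X\in\mathcal X$, every prime induced subgraph of $G[X]$ is claw-free;*

(ii) *for every stable set $I$ of $G'$, some $X\in\mathcal X$ contains both entries of all but at most three pairs of $I$.*

**Lemma 3.3.** *Fix $k$. Given a claw-free graph $G$, a tree decomposition of independence number at most $k$, and admissible $\omega$, one can compute $\operatorname{opt}(G,\omega)$ in polynomial time using the oracle.*

These lemmas yield the reduction.

**Theorem 3.4.** *For every fixed $T\in\mathcal T$, the MWIS problem on $\{\mathrm{fork},T\}$-free graphs can be solved in polynomial time with an oracle for the MWIS problem on cobipartite induced subgraphs of the input.*

*Proof.* We compute $\operatorname{opt}(G,\omega)$ for any admissible $\omega$. By Lemma 3.1, assume that $G$ is prime. By (2.1) and Lemma 3.2(ii),
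$$\operatorname{opt}(G,\omega)=\max_{M,X}\big(\omega(M)+\operatorname{opt}(G[X],\omega_M)\big),$$
where $X\in\mathcal X$ and $M$ is a stable set of $G'$ with $|M|\le3$. Apply Lemma 3.1 to each $G[X]$. By Lemma 3.2(i), we are left with polynomially many instances on $\{\text{claw},T\}$-free induced subgraphs.

For fixed $d$, $S\in\mathcal S$ and $T\in\mathcal T$, all $\{K_{1,d},S,T\}$-free graphs have tree decompositions of bounded independence number [6, Theorem 1.4]. We use this with $d=3$ and $S$ the claw. For fixed $k$, if a decomposition of independence number at most $k$ exists, one of independence number at most $8k$ can be found in polynomial time [5]. Lemma 3.3 completes the proof. □

Together with Corollary 2.4, this gives:

**Theorem 3.5.** *For every fixed $T\in\mathcal T$ and $m\ge0$, the MWIS problem is solvable in polynomial time on $\{\mathrm{fork},T,Q(P_8+mK_2)\}$-free graphs.*

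*Remark 3.6.* The bull belongs to $\mathcal T$, and both classes of [11, Theorem 3.4] are $\{\text{fork},\text{bull},Q(P_8)\}$-free. For the first, note that the fork contains a claw and $Q(P_8)$ contains $Q(3K_2)=\overline{C_6}$.

For the second, both the fork and the bull contain a co-paw. If $P_8=x_1\cdots x_8$, the pairs $x_1x_2$, $x_3x_2$, $x_5x_4$, $x_7x_8$ induce a co-paw in $Q(P_8)'$. Hence $Q(P_8)$ is excluded by [11, Lemma 3.3], which says that $G'$ is co-paw-free for every $G$ in that class. The graph $P_6$ shows that the new class is larger than the union of the two.

We write $(c;x,y;u,v)$ for the induced fork with edges $cx,cy,cu,uv$. Two disjoint vertex sets are *anticomplete* if no edge joins them. Before proving the three lemmas, we record two facts about fork-free graphs.

**Lemma 3.7.** *Let $G$ be connected and fork-free. Suppose that $N(p)$ is a clique and that $N(v)-N[p]$ is a clique for every $v\in N(p)$. Then $G$ is claw-free.*

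*Proof.* Let $L_i$ be the set of vertices at distance $i$ from $p$. The *children* of a vertex in $L_i$ are its neighbors in $L_{i+1}$, and its *parents* are those in $L_{i-1}$. The children of each vertex form a clique. For $i\le1$ this is assumed. For $i\ge2$, two nonadjacent children would form a fork with the vertex, a parent and a grandparent.

It follows that a claw must have its center $c$ in some $L_i$ with $i\ge2$. Suppose that a leaf $x$ lies in $L_{i-1}$. A parent of $x$ is adjacent neither to $c$ nor to another leaf, since its children form a clique. This gives a fork.

Thus all leaves lie in $L_i\cup L_{i+1}$. A parent $c'$ of $c$ is adjacent to at most one of them. Two leaves not adjacent to $c'$, together with $c$, $c'$ and a parent of $c'$, again give a fork. □

The following result is due to Lozin and Milanič [14]. We include a short proof.

**Lemma 3.8.** *If $G$ is prime and fork-free and $x\in V$, every prime induced subgraph of $G-N[x]$ is claw-free.*

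*Proof.* Suppose that such a subgraph $H$ contains a claw. Let $C$ be a minimal module of $G-N[x]$ containing $V(H)$. Since $H$ is connected, minimality makes $G[C]$ connected. As $G$ is prime, some vertex $z\notin C$ has both a neighbor and a non-neighbor in $C$. Necessarily $z\in N(x)$. Put $A=N(z)\cap C$.

Nonadjacent vertices $a,a'\in A$ have the same neighbors in $C-A$. Otherwise, up to symmetry, there is a fork $(z;x,a';a,b)$ with $b\in C-A$. Hence the components of the complement of $G[A]$ are modules of $G[C]$, and so of $G-N[x]$.

By minimality, none of these modules contains $V(H)$. Since $H$ is prime, each meets $V(H)$ in at most one vertex. Delete all but one vertex of each, keeping $V(H)$. The remaining set $C'$ induces a connected graph, and $A\cap C'$ is a clique. Lemma 3.7, applied to $G[C'\cup\{x,z\}]$ with $p=x$, gives a contradiction. □

We now prove Lemmas 3.1–3.3.

*Proof of Lemma 3.1.* Assume $n\ge2$. Modular decomposition [9] gives, in polynomial time, a partition of $V$ into proper modules $X_1,\dots,X_h$ whose quotient $H$ is edgeless, complete, or prime with at least four vertices. In the last case, every proper module of $G$ lies in some $X_i$. The quotient has a vertex $x_i$ for each $X_i$ and is isomorphic to an induced subgraph of $G$.

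Compute $o_i=\operatorname{opt}(G[X_i],\omega)$ recursively. Define admissible weights on $H$ by
$$\omega^*(x_ix_i)=o_i,\qquad a^*(x_i)=\max_{u\in X_i}a(u),\qquad b^*(x_i)=\max_{v\in X_i}b(v).$$
Every stable set of $H'$ lifts to a stable set of $G'$ of the same weight: replace $x_ix_i$ by an optimal solution in $X_i$, and replace $x_ix_j$ by a heaviest pair from $X_i$ to $X_j$. If $H$ is edgeless or complete, then so is $H'$, and $\operatorname{opt}(H,\omega^*)$ is immediate.

Let $I$ be stable in $G'$. If $uv\in I$ has $u\in X_i$ and $v\notin X_i$, then $X_i\subseteq N(v)$, so no other pair of $I$ has its first entry in $X_i$. The symmetric statement holds for second entries. Therefore the pairs of $I$ meeting $X_i$ all lie inside $X_i$, or there is only one, or there are exactly two, of the form
$$uv,\ zr\qquad\text{with }u,r\in X_i\text{ and }v,z\notin X_i.\tag{3.1}$$
If (3.1) occurs for no $i$, then $I$ projects to a stable set of $H'$ of at least the same weight.

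Suppose that (3.1) occurs. Then $H$ is not edgeless, and $u,r$ are distinct and nonadjacent. Both $N[v]\cup N[r]$ and $N[u]\cup N[z]$ contain $N[X_i]$. Thus every other pair of $I$ lies inside $Y=V-N[X_i]$, which is a union of sets $X_j$.

Every component of $G[Y]$ is a module of $G$. Otherwise some $y\in N[X_i]-X_i$ is adjacent to $c$ but not to $c'$ for an edge $cc'$ of $G[Y]$, and $(y;u,r;c,c')$ is a fork. If $H$ is complete, $Y$ is empty. If not, each component of $G[Y]$ lies in one $X_j$. In both cases, the sets $X_j\subseteq Y$ are pairwise anticomplete.

The maximum weight of a stable set containing $uv$ and $zr$ is consequently
$$\omega(uv)+\omega(zr)+\sum_j o_j,$$
where the sum is over the sets $X_j\subseteq Y$ anticomplete to $\{v,z\}$. We evaluate this for every two nonadjacent pairs of the form (3.1), and take the maximum of these values and $\operatorname{opt}(H,\omega^*)$. There are $O(n)$ recursive calls in total, and all weights have polynomial bit length. □

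*Proof of Lemma 3.2.* Put in $\mathcal X$ all sets $V-N[x]$. Also, for each induced path with consecutive vertices $q,p,d,d'$, put in $\mathcal X$ the set $K\cup Y$, where
$$K=(N(p)\cap N(q))-N[\{d,d'\}],\qquad Y=V-N[\{p,q\}].$$

The sets of the first kind satisfy (i) by Lemma 3.8. Consider a set of the second kind. Then $K$ is a clique, because nonadjacent $v,v'\in K$ would give the fork $(p;v,v';d,d')$.

Moreover, $N(v)\cap Y$ is a clique for each $v\in K$. Indeed, nonadjacent $y,y'\in N(v)\cap Y$ would give one of the following forks:

- $(v;y,y';p,d)$, if $d$ is adjacent to neither of them;
- $(d;y,y';p,q)$, if $d$ is adjacent to both;
- $(v;y',q;y,d)$, if $d$ is adjacent to exactly one, say $y$.

By Lemma 3.7, the component of $G[K\cup Y\cup\{p\}]$ containing $p$ is claw-free. All other components lie in $G-N[p]$. A prime graph containing a claw is connected, so Lemma 3.8 gives (i).

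For (ii), write $I=\{d_ip_i\}_i$, $D=D(I)$ and $P=P(I)$, and assume $I\neq\emptyset$. If some $d\in D$ has at most two neighbors in $D$, remove from $I$ the pairs whose first entries lie in $N[d]$. At most three pairs are removed, and the others lie inside $V-N[d]$. The same argument applies to $P$.

We may thus assume that $G[D]$ and $G[P]$ have minimum degree at least 3. In particular, $D\cap P=\emptyset$, and the only edges between $D$ and $P$ are the edges $d_ip_i$.

Every component of $G[P]$ is a clique. Otherwise, let $p_1$ have nonadjacent neighbors $p_2,p_3$, and choose a neighbor $d_4$ of $d_1$ in $D-\{d_2,d_3\}$. Then $(p_1;p_2,p_3;d_1,d_4)$ is a fork.

Now choose adjacent vertices $p_1,p_2\in P$ and a neighbor $d_3\neq d_2$ of $d_1$ in $D$. The path $p_2,p_1,d_1,d_3$ is induced. Let $K,Y$ be its associated sets. For $i\notin\{1,2,3\}$ we have $d_i\in Y$. The vertex $p_i$ lies outside $N[\{d_1,d_3\}]$ and is adjacent to both or neither of $p_1,p_2$. Hence $p_i\in K\cup Y$, proving (ii). □

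The difficulty in Lemma 3.3 is that an irredundant set may have arbitrarily many vertices in one bag, so its intersection with the bag cannot be enumerated. We instead record one pair for each clique of the solution that meets the bag. The use of a lexicographically chosen optimum with repeated table updates is borrowed from the container method [2].

*Proof of Lemma 3.3.* Let $(\Theta,\beta)$ be the tree decomposition. For an edge $tt'$ of $\Theta$, let $\Theta_{tt'}$ be the component of $\Theta-t$ containing $t'$, and let $V_{tt'}$ be the union of its bags minus $\beta(t)$. The sets
$$V_{tt'},\qquad \beta(t)\cap\beta(t'),\qquad V_{t't}$$
partition $V$, and the first is anticomplete to the third. Every connected subgraph of $G-\beta(t)$ lies in exactly one $V_{tt'}$.

List the pairs as $e_1,\dots,e_\nu$ and put $\widetilde\omega(e_i)=2^\nu\omega(e_i)+2^{\nu-i}$. Distinct sets of pairs have distinct $\widetilde\omega$-weights. For $C\subseteq V'$, let $\operatorname{best}(C)$ be its unique stable subset of maximum $\widetilde\omega$-weight. This subset also has maximum $\omega$-weight.

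*Step 1: states and pieces.* A *state* is $s=(t,M)$, where $t$ is a node of $\Theta$ and $M$ is a stable set of $G'$ with $|M|\le2k$. There are polynomially many states. Put
$$W_s=D(M)\cup P(M),\qquad F_s=V-(\beta(t)\cup N[W_s]).$$
Define a bipartite graph $B_s$ whose left and right parts are disjoint copies of
$$(F_s\cup N[W_s])-N[P(M)]\qquad\text{and}\qquad(F_s\cup N[W_s])-N[D(M)],$$
respectively. A left vertex $u$ and a right vertex $v$ are adjacent if $v\in N[u]$. The symbol $N$ always refers to $G$.

The edges of $B_s$ are exactly the pairs outside $M$ that have no neighbor in $M$ and no entry in $\beta(t)-N[W_s]$. A set of these edges is stable in $G'$ if and only if it is an induced matching of $B_s$. In that case its union with $M$ is also stable.

A *piece* of $s$ is a component of $B_s$ with at least one edge. In set operations we identify a piece with its set of edges.

For a vertex $x$ of $B_s$, let $O_s(x)=N[x]\cap F_s$. A left vertex outside $F_s$ has a neighbor in $D(M)$, and a right vertex outside $F_s$ has a neighbor in $P(M)$. Call any such neighbor an *anchor* of the vertex. Claw-freeness gives:

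(∗) If $x\notin F_s$ has anchor $c$, then $N(x)-N[c]$ is a clique of $G$. It contains $O_s(x)$ and all neighbors of $x$ in $B_s$.

Each nonempty $O_s(x)$ induces a connected graph: it is dominated by its member $x$ if $x\in F_s$, and it is a clique otherwise. Consider an edge $uv$ of $B_s$. If one end lies in $F_s$, that end belongs to $O_s(u)\cap O_s(v)$. If neither does, (∗) gives $O_s(u)=O_s(v)$.

There are therefore two kinds of pieces. In a *closed* piece, all sets $O_s(x)$ are empty. In any other piece, they are all nonempty and their union induces a connected subgraph of $G[F_s]$. This union lies in a unique $V_{tt'}$, and we say that the piece *points to* $t'$.

*Step 2: closed pieces.* Let $C$ be closed. All its vertices have anchors. Its left and right parts are disjoint as subsets of $V$, since the former lies in $N[D(M)]$ and the latter avoids that set.

For $d\in D(M)$, let $X_d$ be the set of left vertices of $C$ adjacent to $d$. This is a clique. Indeed, if $dp\in M$ and $X_d\neq\emptyset$, then $p\ne d$, and two nonadjacent vertices of $X_d$ would form a claw with $d$ and $p$. Define cliques $Y_p$ of right vertices, for $p\in P(M)$, symmetrically.

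We claim that every nonempty induced matching $J$ of $C$ lies between some $X_d$ and some $Y_p$.

By Lemma 2.2, any two edges of $J$ lie on an induced path $x_1,\dots,x_r$ of $C$ with $r\ge5$. Choose an internal left vertex $x_i$ and an anchor $d$ of it. If $i+2\le r$, then (∗) at $x_{i+1}$ shows that $x_i$ and $x_{i+2}$ are adjacent in $G$. The clique $N(x_i)-N[d]$ contains $x_{i-1}$, which is not adjacent to $x_{i+2}$. Hence $x_{i+2}\in X_d$.

Repeating this argument in both directions puts all left vertices of the path in $X_d$. Thus the left ends of $J$ are pairwise adjacent.

Now fix $uv\in J$ and an anchor $d$ of $u$. Every other left end of $J$ is adjacent to $u$ and not to $v$, so it belongs to $X_d$ by (∗). The argument for right ends is symmetric, and the claim follows.

Each $G[X_d\cup Y_p]$ is cobipartite. By the claim and Lemma 2.1(ii), the oracle lets us compute the maximum $\omega$-weight of an induced matching in any induced subgraph of $C$. By deleting the ends of a given induced matching and their neighbors in $C$, we can therefore test whether it extends to one of maximum $\omega$-weight.

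Scan the edges of $C$ in increasing index order. Accept an edge whenever it and the previously accepted edges are contained in an induced matching of maximum $\omega$-weight. This computes $\operatorname{best}(C)$ in polynomial time.

*Step 3: the algorithm.* For every state $s$ and piece $C$ of $s$, maintain a stable set $A(s,C)\subseteq C$. Initially it is $\operatorname{best}(C)$ if $C$ is closed, and empty otherwise. At all times, for $s=(t,M)$, the set
$$U_s=M\cup\bigcup_C A(s,C)$$
is stable in $G'$.

In one *round*, consider every two states $s,s'$ and every piece $C$ of $s$. Replace $A(s,C)$ by $U_{s'}\cap C$ if this increases its $\widetilde\omega$-weight. After $|V(\Theta)|$ rounds, return the heaviest $U_s$. The running time is polynomial.

*Step 4: correctness.* Let $I=\operatorname{best}(V')$. The components of $G[D(I)]$ are cliques, because a vertex with two nonadjacent neighbors in $D(I)$ would form a claw with them and its private vertex. By symmetry, the same holds for $G[P(I)]$.

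For each component of $G[D(I)]$, fix one pair of $I$ whose first entry lies in it. For each component of $G[P(I)]$, fix one whose second entry lies in it. Let $M_t$ consist of the pairs fixed for the components that meet $\beta(t)$. At most $k$ components of each graph meet a bag, so $s_t=(t,M_t)$ is a state.

Every vertex of $(D(I)\cup P(I))\cap\beta(t)$ lies in $N[W_{s_t}]$. Hence $I-M_t\subseteq E(B_{s_t})$. For each piece $C$ of $s_t$ we have
$$I\cap C=\operatorname{best}(C),$$
since otherwise replacing $I\cap C$ would improve $I$. Call $C$ *settled* when $A(s_t,C)=I\cap C$. Closed pieces are settled initially, and settled pieces remain so.

We next show that no $uv\in I$ belongs both to a piece of $s_t$ pointing to $t'$ and to a piece of $s_{t'}$ pointing to $t$. Otherwise, choose
$$y\in O_{s_t}(u)\subseteq V_{tt'},\qquad y'\in O_{s_{t'}}(u)\subseteq V_{t't}.$$
These vertices are distinct and nonadjacent, so $u\in\beta(t)\cap\beta(t')$. Let $d$ be the first entry of the pair fixed for the component of $G[D(I)]$ containing $u$. Then $d\in W_{s_t}\cap W_{s_{t'}}$, and so $y,y'\notin N[d]$. In particular $d\ne u$. The vertices $u,d,y,y'$ induce a claw, a contradiction.

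Finally, we prove by induction on $h$ that a piece $C$ of $s_t$ pointing to $t'$ is settled after $h$ rounds if $|V(\Theta_{tt'})|\le h$. After $h-1$ rounds, every piece of $s_{t'}$ that does not point to $t$ is settled, because it is closed or points into a smaller subtree. By the preceding paragraph, each pair of $I\cap C$ belongs to $M_{t'}$ or to one of these settled pieces.

Thus $U_{s_{t'}}\cap C$ contains $I\cap C=\operatorname{best}(C)$ during round $h$. Being stable, it equals that set, and $C$ becomes settled. At termination, $U_{s_t}=I$ for every $t$. □

## 4. A dichotomy for the MWIS problem

We now show that excluding members of both $\mathcal T$ and $\mathcal Q$ is necessary. Let $\operatorname{mc}(H)$ and $\operatorname{im}(H)$ be the maximum sizes of a cut and of an induced matching in $H$. Computing the former is NP-hard on cubic graphs [16], and hence on connected cubic graphs. Computing the latter is NP-hard on graphs of maximum degree 3 [13].

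Let $H^\circ$ be obtained by subdividing every edge of $H$ once, and let $L(H^\circ)$ be its line graph.

**Lemma 4.1.** *If $H$ is connected and $\operatorname{mc}(H)\ge|V(H)|$, then $\mathrm{IR}(L(H^\circ))=\operatorname{mc}(H)$.*

*Proof.* The vertices of $L(H^\circ)$ are the incidences $(v,e)$ of $H$. Those at the same vertex $v$ form a clique. The remaining edges join $(u,e)$ to $(v,e)$ for $e=uv$.

Given a cut, select for each cut edge its incidence on the first side. The opposite incidence is a private vertex, so the selected set is irredundant.

Conversely, let $D$ be irredundant. Let $V_0,V_1,V_2$ be the sets of vertices of $H$ at which $D$ has zero, one, and at least two incidences, respectively. If $(v,e)\in D$ with $v\in V_2$ and $e=uv$, its private vertex must be $(u,e)$, which forces $u\in V_0$. Therefore
$$|D|\le|E(V_0,V_2)|+|V_1|.$$

If $V_1=V(H)$, the hypothesis gives $|D|\le\operatorname{mc}(H)$. Otherwise, start with sides $V_0$ and $V_2$. By connectivity, we can insert the vertices of $V_1$ one at a time, each opposite an already placed neighbor. The resulting cut has at least $|D|$ edges. □

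The following subdivision property is standard (see [13]).

**Lemma 4.2.** *Replacing an edge $uv$ by a path $u,a,b,c,v$ with three new vertices increases $\operatorname{im}$ by one.*

*Proof.* If an induced matching contains $uv$, replace that edge by $ua$ and $cv$. Otherwise it leaves one of $u,v$ uncovered, say $v$, and we add $bc$.

Conversely, if an induced matching of the new graph uses two edges of the path, they are $ua$ and $cv$, and we replace them by $uv$. If it uses one, delete that edge. If it uses none, delete the edge covering $u$, if there is one. In the last two cases at most one of $u,v$ remains covered. Each case gives an induced matching of the original graph with at most one edge fewer. □

For $k\ge1$, let $\mathcal B_k$ consist of the graphs obtained from graphs of maximum degree 3 by replacing each edge by a path with $6k+4$ edges. They are bipartite, with all original vertices placed in one part. By Lemma 4.2, computing $\operatorname{im}$ is NP-hard on $\mathcal B_k$.

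**Theorem 4.3.** *Let $\mathcal F$ be a finite set of graphs that contains an induced subgraph of the fork.*

(i) *If $\mathcal F\cap\mathcal T=\emptyset$ or $\mathcal F\cap\mathcal Q=\emptyset$, the MWIS problem on $\mathcal F$-free graphs is NP-hard, even with unit weights.*

(ii) *Otherwise, it is solvable in time $n^{O(\log^{19}n)}$.*

*Proof.* Part (ii) follows from Theorem 3.4 and Corollary 2.4. For (i), let $k$ be the largest order of a member of $\mathcal F$.

Suppose that $\mathcal F\cap\mathcal T=\emptyset$. Let $H_0$ be a connected cubic graph with $m$ edges. Each vertex is incident with at least two edges of a maximum cut, so $\operatorname{mc}(H_0)\ge|V(H_0)|$. Obtain $H$ by replacing every edge by a path with $2k+1$ edges.

The largest contribution of such a path to a cut is $2k+1$ if its ends are on opposite sides, and $2k$ otherwise. Hence
$$\operatorname{mc}(H)=\operatorname{mc}(H_0)+2km\ge|V(H)|.$$
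Lemma 4.1 gives $\mathrm{IR}(L(H^\circ))=\operatorname{mc}(H_0)+2km$. Any set of at most $k$ edges of $H^\circ$ forms a member of $\mathcal S$. Thus every induced subgraph of $L(H^\circ)$ of order at most $k$ belongs to $\mathcal T$, and $L(H^\circ)$ is $\mathcal F$-free.

Suppose instead that $\mathcal F\cap\mathcal Q=\emptyset$, and let $B\in\mathcal B_k$. Every induced subgraph of $Q(B)$ of order at most $k$ belongs to $\mathcal Q$, so $Q(B)$ is $\mathcal F$-free. Since $\operatorname{im}(B)\ge2$, Lemma 2.1(i) gives $\mathrm{IR}(Q(B))=\operatorname{im}(B)$. □

The next theorem shows that the fork is the largest graph for which this criterion holds, unless all problems in NP admit quasi-polynomial algorithms.

**Theorem 4.4.** *If $H$ is not an induced subgraph of the fork, there are $T\in\mathcal T$ and $Q\in\mathcal Q$ such that the MWIS problem is NP-hard on $\{H,T,Q\}$-free graphs.*

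*Proof.* Let $B\in\mathcal B_1$ have parts $X,Y$, with its vertices of degree 3 in $Y$. Add two vertices $z,z'$, and join $z$ to $X\cup\{z'\}$. Let $G$ be obtained by also adding any edges inside $X$ and any edges inside $Y\cup\{z'\}$. With $n=|V(G)|$, give weight $n^2$ to $z$, weight $n$ to the vertices of $X$, and weight 1 to the others.

Every optimal irredundant set contains $z$, which outweighs all other vertices together. Its vertices in $X$ must then have private vertices in $Y$, so there are at most $\operatorname{im}(B)$ of them. Conversely, $z$ together with the ends in $X$ of an induced matching of $B$ is irredundant, with $z'$ private to $z$. Therefore
$$\lfloor\mathrm{IR}_w(G)/n\rfloor=n+\operatorname{im}(B).$$
It remains to choose the additional edges.

If $H$ is not bipartite, add none. Then $G$ is bipartite, and we take $T=Q=K_3$.

If $H$ is not split, that is, cannot be partitioned into a clique and a stable set, make $X$ a clique. Then $G$ is split, and we take $T=Q=2K_2$.

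Assume now that $H$ is bipartite and split. We claim that $H$ contains an induced $4K_1$ or equals $P_4+K_1$. Suppose that it is $4K_1$-free. It has an edge, since the fork contains $3K_1$. It thus consists of an edge $xy$ and a stable set of at most three further vertices, none adjacent to both $x$ and $y$.

If $x$ or $y$ has no further neighbor, that stable set has at most two vertices, and $H$ is an induced subgraph of the fork. Otherwise $H$ is $P_4$, the fork, or $P_4+K_1$. This proves the claim.

Make the two sides $X\cup\{z\}$ and $Y\cup\{z'\}$ cliques. Then, for each vertex of degree 3 in $B$, delete one edge between two of its neighbors in $X$. The deleted edges form a matching, so $G$ is $4K_1$-free.

The non-neighbors of any vertex induce either the complement of a graph of maximum degree at most 1, or a clique with at most one additional vertex. Neither contains an induced $P_4$. Hence $G$ is $(P_4+K_1)$-free, and so $H$-free. Take $T=4K_1$.

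Let $Q\in\mathcal Q$ consist of two cliques of size 5, the only edges between them joining one vertex to three vertices of the other clique. The edges between the sides of $G$ form a graph of maximum degree 3 without 4-cycles. A clique meeting both sides therefore has at most four vertices.

In an induced copy of $Q$, each of the two cliques would thus lie in one side. They would lie in different sides, because a vertex has at most one non-neighbor in its own side. Some vertex would then have three pairwise adjacent neighbors in the opposite side, which the deleted edges prevent. Hence $G$ is $Q$-free. □

We leave open whether the bound in Theorem 4.3(ii) can always be made polynomial. By Theorem 3.4, this holds for a given $\mathcal F$ if and only if it holds for the cobipartite $\mathcal F$-free graphs. In particular, by the proof of Corollary 2.4, it would follow from the conjecture [7, Conjecture 1.1] that the MWSS problem is polynomial on $S$-free graphs for every $S\in\mathcal S$.

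## References

[1] H. AbouEisha, S. Hussain, V. Lozin, J. Monnot, B. Ries, and V. Zamaraev, Upper domination: towards a dichotomy through boundary properties, *Algorithmica* **80** (2018), 2799–2817.

[2] T. Abrishami, M. Chudnovsky, M. Pilipczuk, P. Rzążewski, and S. Thomassé, Induced subgraphs of bounded treewidth and the container method, in *Proceedings of SODA 2021*.

[3] C. Bazgan, L. Brankovic, K. Casel, and H. Fernau, Domination chain: Characterisation, classical complexity, parameterised complexity and approximability, *Discrete Appl. Math.* **280** (2020), 23–42.

[4] M. Cygan, M. Pilipczuk, and J. O. Wojtaszczyk, Beyond $O^*(2^n)$ in domination-type problems, 2009, arXiv:0909.4021.

[5] C. Dallard, F. V. Fomin, P. A. Golovach, T. Korhonen, and M. Milanič, Computing tree decompositions with small independence number, in *Proceedings of ICALP 2024*.

[6] C. Dallard, M. Krnc, O. Kwon, M. Milanič, A. Munaro, K. Štorgel, and S. Wiederrecht, Treewidth versus clique number. IV. Tree-independence number of graphs excluding an induced star, 2024, arXiv:2402.11222.

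[7] P. Gartland, D. Lokshtanov, T. Masařík, M. Pilipczuk, M. Pilipczuk, and P. Rzążewski, Maximum weight independent set in graphs with no long claws in quasi-polynomial time, in *Proceedings of STOC 2024*, arXiv:2305.15738.

[8] A. Grzesik, T. Klimošová, M. Pilipczuk, and M. Pilipczuk, Polynomial-time algorithm for maximum weight independent set on $P_6$-free graphs, *ACM Trans. Algorithms* **18** no. 1 (2022).

[9] M. Habib and C. Paul, A survey of the algorithmic aspects of modular decomposition, *Comput. Sci. Rev.* **4** (2010), 41–59.

[10] S. Hussain, The class of tripods is a boundary class for upper domination and upper irredundance, 2026, arXiv:2612.09553.

[11] R. D. Katz and D. Severín, On the maximum weighted irredundant set problem, *Rev. Un. Mat. Argentina* **68** no. 1 (2025), 187–203.

[12] D. Kobler and U. Rotics, Finding maximum induced matchings in subclasses of claw-free and $P_5$-free graphs, and in graphs with matching and induced matching of equal maximum size, *Algorithmica* **37** (2003), 327–346.

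[13] V. V. Lozin, On maximum induced matchings in bipartite graphs, *Inform. Process. Lett.* **81** (2002), 7–11.

[14] V. V. Lozin and M. Milanič, A polynomial algorithm to find an independent set of maximum weight in a fork-free graph, *J. Discrete Algorithms* **6** (2008), 595–604.

[15] A. A. McRae, *Generalizing NP-completeness proofs for bipartite graphs and chordal graphs*, Ph.D. thesis, Clemson University, 1994.

[16] M. Yannakakis, Node- and edge-deletion NP-complete problems, in *Proceedings of STOC 1978*, pp. 253–264.
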